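# Exact Low-Rank Matrix Completion without Genericity at the Optimal Sampling Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Király, Theran, Tomioka and Uno showed that a generic point of an algebraic variety is determined, up to finite choice, by random coordinates sampled at a density of order coherence times a logarithm. For $(m\times n)$-matrices of rank $r$, their bound is $O(r(m+n-r)\log(mn))$ entries. We prove a sampling theorem for exact reconstruction of arbitrary points, over any field. It says that independent samples can replace any positively associated sampling design of the same density, at the cost of a polynomial factor in the error probability.

We then determine the sharp sampling threshold for reconstructing every rank $r$ matrix with non-zero $(r\times r)$-minors, for all ranks and polynomially related $m,n$. For $r\gg\log n$ it is $(1+o(1))\,r(m+n-r)$. Rank minimization cannot achieve this: some of these matrices can be reconstructed from $2\%$ of their entries, yet have completions of lower rank when $99\%$ are observed.

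## 1. Introduction

### 1.1 Matrix Completion

An $(m\times n)$-matrix of rank $r$ has $r(m+n-r)$ degrees of freedom. A basic question of matrix completion is how many randomly placed entries are needed to reconstruct it.

Király, Theran, Tomioka and Uno [13] treated this as a question about coordinate projections of an irreducible variety $X\subseteq\mathbb C^N$; see also Király and Theran [12]. By their sampling theorem [13, Theorem 2.7.8], keeping each coordinate with probability $p\ge C\operatorname{coh}(X)\log N$ gives a generically finite projection with high probability. For matrices this means $C\,r(m+n-r)\log(mn)$ entries [13, Corollary 2.7.11]. The statement has three limitations: the signal must be generic, it is only determined up to finite choice, and the density carries a logarithmic factor.

One line of later work keeps genericity. Pimentel-Alarcón, Boston and Nowak [16] obtained uniqueness from $O(\max\{r,\log m\})$ entries per column when there are sufficiently many columns. Garamvölgyi, Jackson, Jordán and Villányi [6, Section 8.5] obtained the sharp threshold for generic unique completion in fixed rank. Such results do not tell us whether a given matrix lies in the exceptional set.

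A second line, begun by Candès and Recht [2] and Candès and Tao [3], treats every matrix satisfying an explicit hypothesis. Hariri [9] and Yan et al. [18] recently proved that $O(\mu rn\log n)$ entries suffice for $\mu$-incoherent $(n\times n)$-matrices, and Yan et al. [18, Appendix B] gave a version over arbitrary fields. The logarithm is necessary for block diagonal matrices. For matrices whose $(r\times r)$-minors are all non-zero, $O(rn\log n)$ is the best bound for exact reconstruction that we know of.

The closest work in method concerns linear problems. Pfister, Sprumont and Zémor [15, Lemma 6] used supermodularity to show that correlating erasures can only hurt a linear code, and applied this to tensor products of codes. The underlying comparison of associated and independent variables is due to Christofides and Vaggelatou [4]. Applied to a tangent space, it shows that the signal is an isolated solution. It gives no way of selecting the signal among the other solutions, which is the problem solved here.

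### 1.2 Results

Call a matrix of rank $r$ *in general position* if all its $(r\times r)$-minors are non-zero. Throughout, $1\le r<m\le n$, and logarithms are natural. The contributions are as follows.

- In section 2.2 we prove the main theorem, Theorem 2.2.1, which holds for every variety over every field. Given an associated random mask, there is one decoder for independent samples of the *same density* whose error at *every* point $x$ is at most
$$16N^3\log(q/\eta)\cdot\Pr(\text{the associated mask does not identify }x)+\eta .$$
Here $q$ bounds the degrees of the defining equations, and $\eta\in(0,1)$ is arbitrary.

- In section 2.3 we apply this to matrices. Every matrix in general position is reconstructed exactly, with probability $1-O(1/n)$, from an expected number of
$$r(m+n-r)+(m+n-2r)\big(\sqrt{18r\log n}+18\log n\big)$$
entries. This removes all three limitations of [13, Corollary 2.7.11], leaving the logarithm only in additive terms. We also treat arbitrary matrices, and tensors.

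- In sections 2.4 and 2.5 we determine the sharp threshold for matrices in general position, in every rank, when $n\le m^{O(1)}$. It is $\max\{r(m+n-r),\,n\lambda\}$ entries, where $\lambda>r$ solves $\lambda-r-r\log(\lambda/r)=\log n$.

- In section 2.6 we show that reconstruction cannot be replaced by unique completability in these statements. In linear rank, rank minimization fails for some matrices in general position at every constant density $p<1$.

Like the sampling theorem of [13], these results concern the information in the sample. We make no claim about running time or noise.

## 2. Theory of Exact Reconstruction

We first define reconstruction of non-generic signals and prove the general sampling theorem. The remaining sections specialize to low-rank matrices.

### 2.1 What is Exact Reconstruction?

**Notations 2.1.1.** *Let $k$ be a countable field, and let $K$ be an algebraically closed extension of infinite transcendence degree. Let $X\subseteq K^N$ be the non-empty zero set of finitely many polynomials over $k$ of degree at most $q$, where $q\ge2$. For $x\in X$, let $T_x$ be the kernel of their Jacobian at $x$. A mask is a set $S\subseteq[N]$. We write $x_S$ for the restriction of $x$ to $S$, and $S+i$ for $S\cup\{i\}$. The $S$-fibers are the fibers of the map $x\mapsto x_S$ on $X$.*

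The standard example is $k=\mathbb Q$, $K=\mathbb C$. Equations and signals over an arbitrary field $F$ are covered by letting $k$ be generated by the coefficients and taking $K\supseteq F$.

**Definition 2.1.2.** *Put $d_x(S)=\dim\{v\in T_x\,;\,v_S=0\}$. We say that $S$ isolates $x$ if $d_x(S)=0$. We say that $S$ identifies $x$ if, in addition, $x$ is the only point of its $S$-fiber.*

A set is *constructible* if it is a Boolean combination of polynomial equations over $k$. A function is constructible if it takes finitely many values and has constructible level sets. By quantifier elimination, both properties in Definition 2.1.2 are constructible conditions on $x$.

**Definition 2.1.3.** *A decoder is a family $w=(w_S)_{S\subseteq[N]}$ of constructible functions $w_S:X\to[0,1]$ such that $w_S$ sums to at most $1$ over each $S$-fiber. It is regular if $w_S(x)=0$ whenever $S$ does not isolate $x$. Its error at $x$ under a random mask $\Gamma$ is*
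$$\operatorname{err}_\Gamma(w,x)=1-\mathbb E\,w_\Gamma(x).$$

Given a mask $S$ and the observed values, the decoder returns each point $x$ of the fiber with probability $w_S(x)$, and otherwise gives up. It is described by finitely many polynomial zero tests and knows nothing else about the signal.

Coherence alone cannot guarantee exact reconstruction:

**Example 2.1.4.** *For distinct $a_1,\dots,a_N\in\mathbb Q$, consider the irreducible curve $x_1^2-a_1=\dots=x_N^2-a_N$ in $\mathbb C^N$. Its tangent direction is $(1/x_i)_i$, so its coherence in the sense of [13] has the least possible value $1/N$. However, the sign of every unobserved coordinate is undetermined.*

We therefore use a different hypothesis, namely that some structured design works. Remark 2.2.3 relates it to coherence.

**Definition 2.1.5.** *A random mask $\Gamma$ is associated if $\operatorname{Cov}(\varphi(\Gamma),\psi(\Gamma))\ge0$ for all non-decreasing set functions $\varphi,\psi$. A random mask $\Omega$ is independent if the events $i\in\Omega$ are independent. It has density $p$ if they all have probability $p$.*

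A mask which is a non-decreasing function of independent Bernoulli variables is associated [5]. An example is a union of independently chosen rows and columns of a matrix.

### 2.2 Sufficient Sampling Densities for Exact Reconstruction

**Theorem 2.2.1.** *Let $\Gamma$ be an associated mask, and let $\Omega$ be an independent mask with $\Pr(i\in\Omega)\ge\Pr(i\in\Gamma)$ for all $i$. For every regular decoder $w$ and every $\eta\in(0,1)$, there is a regular decoder $w'$ such that*
$$\operatorname{err}_\Omega(w',x)\le16N^3\log(q/\eta)\cdot\operatorname{err}_\Gamma(w,x)+\eta\qquad\text{for all }x\in X.$$
*In particular, this holds with $\Pr(\Gamma\text{ does not identify }x)$ in place of $\operatorname{err}_\Gamma(w,x)$.*

Over a finite alphabet, one could apply the supermodular comparison of [4] to the conditional entropy of the signal. Here that entropy is unbounded, and truncating it destroys supermodularity. We will show that the defect arises essentially only from masks which fail to isolate the signal, and control those by the linear comparison.

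Let $\mathcal G=\operatorname{Aut}(K/k)$, and write $\mathcal G_a$ for the stabilizer of a tuple $a$. Two tuples lie in the same orbit exactly when they satisfy the same polynomial equations over $k$. Thus the set $\Sigma$ of orbits in $X$ is the prime spectrum of the coordinate ring over $k$. It is countable, and it is compact Hausdorff in the constructible topology. Constructible functions on $X$ are continuous functions on $\Sigma$.

**Definition 2.2.2.** *A prior is a probability distribution $\pi$ on $\Sigma$. Let $x$ be a random point whose orbit has law $\pi$. For $a\in K^S$, put $\pi(a)=\Pr(x_S\in\mathcal Ga)$. For $S\subseteq T$, the weighted fiber cardinality is*
$$c(T\mid S)=\#(\mathcal G_{x_S}x_T)\cdot\frac{\pi(x_S)}{\pi(x_T)}\in[1,\infty].$$
*It depends only on the orbit of $x_T$. We abbreviate $c(S)=c([N]\mid S)$.*

The proof relies on Lemmata 2.2.5 to 2.2.7, which close this section.

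*Proof of Theorem 2.2.1.* The last assertion is the case where $w_S(x)$ is the indicator that $S$ identifies $x$. Since a decoder may discard samples at random, we can assume that $\Omega$ and $\Gamma$ have equal marginals. Take them independent of each other, and put
$$\Gamma_i=(\Omega\cap[i])\cup(\Gamma\setminus[i]),\qquad\text{so that }\Gamma_0=\Gamma,\quad\Gamma_N=\Omega .$$
Let $L=2\log(Nq^N/\eta)$. Then
$$1\le L\le4N\log(q/\eta),\qquad NLq^Ne^{-L}=\eta Le^{-L/2}\le\tfrac34\eta. \tag{1}$$
In steps (i) to (iv) we fix a prior $\pi$, with $x$ independent of the masks. We write
$$\delta=\mathbb E\operatorname{err}_\Gamma(w,x),\qquad f(S)=\mathbb E\min\{\log c(S),L\}.$$

(i) *All intermediate masks are likely to isolate $x$.* For fixed $x$, the difference $d_x(S)-d_x(S+i)$ is $0$ if the $i$-th coordinate on $T_x$ is a linear combination of those in $S$, and is $1$ otherwise. It is therefore non-increasing in $S$. Lemma 2.2.7 with $b=0$ gives
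$$\Pr(\Gamma_i\text{ does not isolate }x)\le\mathbb E\,d_x(\Gamma_i)\le\mathbb E\,d_x(\Gamma)\le N\delta, \tag{2}$$
where the last step uses that $w$ is regular.

(ii) *The function $f$ is small at $\Gamma$.* With the convention $0\cdot\infty=0$, we have
$$\min\{\log c(S),L\}\le w_S(x)\,(c(S)-1)+(1-w_S(x))\,L .$$
By Lemma 2.2.6 (ii), $\mathbb E[w_S(x)c(S)]\le1$. Hence $f(S)\le(L+1)(1-\mathbb E\,w_S(x))$, and so $\mathbb Ef(\Gamma)\le2L\delta$.

(iii) *The function $f$ is small at $\Omega$.* For $i\notin S$, let $a=\log c(S+i\mid S)$ and $a'=\log c(S+i)$. By Lemma 2.2.6 (i), $a+a'=\log c(S)$. Thus $f(S)-f(S+i)=u_i(S)-b_i(S)$, where
$$u_i(S)=\mathbb E\min\{a,L\},\qquad b_i(S)=\mathbb E\big[\min\{a,L\}+\min\{a',L\}-\min\{a+a',L\}\big].$$
The function $z\mapsto\min\{\log z,L\}$ is concave and non-decreasing. By Lemma 2.2.6 (iii) and Jensen's inequality, $u_i$ is non-increasing.

The integrand of $b_i$ lies in $[0,L]$ and vanishes if $a+a'\le L$. Therefore
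$$0\le b_i(S)\le b(S):=L\Pr(c(S)>e^L).$$
By Lemmata 2.2.5 and 2.2.6 (ii), $\mathbb E[\mathbf 1(S\text{ isolates }x)\,c(S)]\le q^N$. Markov's inequality and (2) give
$$\mathbb E\,b(\Gamma_i)\le L(N\delta+q^Ne^{-L}).$$
Summing Lemma 2.2.7 over $i$ and using (1), we obtain
$$\mathbb Ef(\Omega)\le2L\delta+N^2L\delta+\tfrac34\eta. \tag{3}$$

(iv) *A decoder for the prior.* Put $\varphi_S(x)=\mathbf 1(S\text{ isolates }x)/c(S)$, and $\varphi_S=0$ on orbits of prior zero. By Lemma 2.2.6 (ii), its sums over $S$-fibers are at most $1$. Since $1-1/z\le\min\{\log z,L\}$ for $z\ge1$, inequalities (2) and (3) yield
$$1-\mathbb E\,\varphi_\Omega(x)\le N\delta+\mathbb Ef(\Omega)\le4N^2L\delta+\tfrac34\eta .$$

The functions $\varphi_S$ need not be constructible, so we approximate them. Enumerate the orbits as $O_1,O_2,\dots$. Given $t$, choose disjoint constructible sets $C_s\supseteq O_s$ for $s\le t$, and put
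$$v_S^t(x)=\mathbf 1(S\text{ isolates }x)\sum_{s\le t}\varphi_S(O_s)\mathbf 1_{C_s}(x),\qquad
w_S^t(x)=\frac{v_S^t(x)}{\max\big\{1,\sum_{z\in X,\,z_S=x_S}v_S^t(z)\big\}} .$$
The sum in the denominator has at most $q^N$ non-zero terms, so it is constructible by quantifier elimination. Hence $w^t$ is a regular decoder.

For fixed $x$ and large $t$, the finitely many points of its $S$-fiber which are isolated by $S$ all lie in $O_1\cup\dots\cup O_t$. Then $w_S^t(x)=\varphi_S(x)$. By dominated convergence and (1), for large $t$,
$$\mathbb E\operatorname{err}_\Omega(w^t,x)<16N^3\log(q/\eta)\,\delta+\eta. \tag{4}$$

(v) *One decoder for all points.* As $w'$ ranges over the regular decoders, the functions
$$x\mapsto\operatorname{err}_\Omega(w',x)-16N^3\log(q/\eta)\operatorname{err}_\Gamma(w,x)-\eta$$
form a convex subset $\mathcal C$ of the space of continuous functions on $\Sigma$. Suppose that $\mathcal C$ misses the open convex cone of everywhere negative functions. By the Hahn–Banach and Riesz theorems, there is then a probability measure on $\Sigma$ under which every member of $\mathcal C$ has non-negative mean. This contradicts (4) for that prior. So some member of $\mathcal C$ is everywhere negative, as required. □

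**Remark 2.2.3.** *Step (i) alone recovers [13, Theorem 2.7.8], by a matroid sampling bound of the kind proved by Karger [11]. Let $K=\mathbb C$, and let the columns of $Q\in\mathbb C^{N\times d}$ be an orthonormal basis of $T_x$. The numbers $|\det Q_S|^2$ with $\#S=d$ form a probability distribution on masks isolating $x$, with marginals at most $\operatorname{coh}(T_x)$. Select each such $S$ independently with probability $1-\exp(-t|\det Q_S|^2)$, and let $\Gamma$ be the union. It has marginals at most $1-e^{-t\operatorname{coh}(T_x)}$, and $\mathbb E\,d_x(\Gamma)\le de^{-t}$. Thus an independent mask of density $p$ fails to isolate $x$ with probability at most $d(1-p)^{1/\operatorname{coh}(T_x)}$.*

**Remark 2.2.4.** *Some power of $N$ is needed in Theorem 2.2.1. For a generic $(n\times n)$-matrix of rank one, sampling whole rows and columns with probability $(\log n)/(4n)$ fails with probability at most $2n^{-1/4}$. An independent mask of the same density misses a column with high probability. Hariri [10] studies such gaps between designs in detail.*

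It remains to prove the three lemmata.

**Lemma 2.2.5.** *Each $S$-fiber contains at most $q^N$ points which are isolated by $S$.*

*Proof.* At such a point, the equations of the fiber have a Jacobian of rank $N$. Given finitely many such points, $N$ general linear combinations of these equations have an invertible Jacobian at all of them. By Bézout's theorem, $N$ equations of degree at most $q$ in $N$ variables have at most $q^N$ non-singular solutions. □

**Lemma 2.2.6.** *For every prior, the following hold.*

(i) *If $S\subseteq T$, then $c(S)=c(T\mid S)\,c(T)$.*

(ii) *If $\varphi:X\to[0,\infty)$ is $\mathcal G$-invariant and sums to at most $M$ over each $S$-fiber, then $\mathbb E[\varphi(x)c(S)]\le M$. Also, $1/c(S)$, extended by zero to orbits of prior zero, sums to at most $1$ over each $S$-fiber.*

(iii) *If $S\subseteq S'$ and $i\notin S'$, then the conditional expectation of $c(S'+i\mid S')$, given the orbit of $x_{S+i}$, is at most $c(S+i\mid S)$.*

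*Proof.* (i) The orbit size in Definition 2.2.2 is the index $[\mathcal G_{x_S}:\mathcal G_{x_T}]$, and indices are multiplicative.

(ii) Fix $a\in K^S$ with $\pi(a)>0$. An orbit $O\subseteq X$ lying over $\mathcal Ga$ meets the fiber over $a$ in a single $\mathcal G_a$-orbit, say of size $n_O$. If $\pi(O)>0$, then $c(S)=n_O\pi(a)/\pi(O)$ on $O$. These orbits contribute at most $\pi(a)\sum_On_O\varphi(O)\le\pi(a)M$ to the expectation. Summing over the orbits $\mathcal Ga$ proves the first claim. The sum of $1/c(S)$ over the fiber is at most $\sum_O\pi(O)/\pi(a)=1$, which proves the second.

(iii) Condition on $x_{S+i}\in\mathcal G(a,z)$, where $a\in K^S$ and $z\in K$. We may assume that $\mathcal G_az$ is finite. For each orbit in $K^{S'}$ lying over $\mathcal Ga$, choose a representative $a'$ extending $a$. The orbits lying over both $\mathcal Ga'$ and $\mathcal G(a,z)$ are the $\mathcal G(a',z')$, where $z'$ runs over representatives of the $\mathcal G_{a'}$-orbits in $\mathcal G_az$. Summing over those of positive probability, the conditional expectation is
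$$\sum_{a',z'}\frac{\pi(a',z')}{\pi(a,z)}\cdot\#(\mathcal G_{a'}z')\,\frac{\pi(a')}{\pi(a',z')}
\le\#(\mathcal G_az)\sum_{a'}\frac{\pi(a')}{\pi(a,z)}=c(S+i\mid S).\qquad\square$$

The last lemma is the replacement argument behind [4], with an error term added. Its use in step (i) is the linear comparison also found in [15].

**Lemma 2.2.7.** *Let $\Gamma_i$ be as in the proof of Theorem 2.2.1, and let $f$ and $b\ge0$ be set functions. Suppose that for $i\notin S$ one has $f(S)-f(S+i)=u_i(S)-b_i(S)$, where $u_i$ is non-increasing and $0\le b_i\le b$. Then*
$$\mathbb Ef(\Gamma_i)\le\mathbb Ef(\Gamma_{i-1})+\mathbb E\,b(\Gamma_{i-1}).$$

*Proof.* Let $R=\Gamma_i\setminus\{i\}=\Gamma_{i-1}\setminus\{i\}$, let $\gamma=\mathbf 1(i\in\Gamma)$, and let $p_i=\mathbb E\gamma$. The event $i\in\Omega$ has probability $p_i$ and is independent of $R$. So
$$\mathbb Ef(\Gamma_i)-\mathbb Ef(\Gamma_{i-1})=\mathbb E[(\gamma-p_i)u_i(R)]+\mathbb E[(p_i-\gamma)b_i(R)].$$
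Given $\Omega$, the variable $u_i(R)$ is a non-increasing function of $\Gamma$. The first term is therefore non-positive by association. The second integrand is non-positive if $\gamma=1$. If $\gamma=0$, then $R=\Gamma_{i-1}$ and the integrand is at most $b(\Gamma_{i-1})$. □

### 2.3 Reconstruction of Low-Rank Matrices

Now let $k$ be the prime field, and let $X\subseteq K^{m\times n}$ be defined by the minors of size $r+1$. Thus $N=mn$ and $q=r+1$. From here on, $\Omega$ is an independent mask of density $p$.

For a matrix $A$ of rank $r$, let $\delta_A(\alpha)$ be the probability that its rank drops when each row is kept independently with probability $\alpha$.

**Theorem 2.3.1.** *Let $\alpha,\beta\in[0,1]$ and $p\ge\alpha+\beta-\alpha\beta$. There is a decoder whose error at every matrix $A$ of rank $r$ is at most*
$$32\,n^6\log n\cdot\big(\delta_A(\alpha)+\delta_{A^\top}(\beta)\big)+1/n .$$

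*Proof.* Choose rows with probability $\alpha$ and columns with probability $\beta$, all independently. Their union $\Gamma$ is an associated mask with marginals $\alpha+\beta-\alpha\beta$.

Suppose that the chosen rows and the chosen columns both have rank $r$. Writing $A=UV^\top$ with $r$ columns in each factor, we see that their intersection contains an invertible $(r\times r)$-block $A_0$. For $(i,j)\notin\Gamma$, consider the minor obtained by bordering $A_0$ with row $i$ and column $j$. Its only entry outside $\Gamma$ is $(i,j)$, which occurs linearly with coefficient $\pm\det A_0$. The minor therefore determines this entry, as in the skeleton decomposition [7]. Its differential shows that a tangent vector vanishing on $\Gamma$ also vanishes at $(i,j)$. So $\Gamma$ identifies $A$.

Now apply Theorem 2.2.1 with $\eta=1/n$. □

We will use the Chernoff bound in the following form. A binomial variable with mean $\mu\ge r$ is at most $r$ with probability at most $e^{-g(\mu)}$, where
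$$g(\mu)=\mu-r-r\log(\mu/r)\ \ge\ \frac{(\mu-r)^2}{2\mu}. \tag{5}$$
The function $g$ is convex and increasing on $[r,\infty)$, with $g(r)=0$. For $\tau>0$, inequality (5) implies
$$g\big(r+\sqrt{2r\tau}+2\tau\big)\ge\tau. \tag{6}$$

**Corollary 2.3.2.** *Let $s=\sqrt{18r\log n}+18\log n$. If*
$$pmn\ge r(m+n-r)+(m+n-2r)s,$$
*then there is a decoder with error $O(1/n)$ at every rank $r$ matrix in general position. The implied constant is absolute.*

*Proof.* Take $\alpha=\min\{1,(r+s)/m\}$ and $\beta=\min\{1,(r+s)/n\}$. Any $r$ rows of $A$ are independent, and so are any $r$ columns. By (6), $\delta_A(\alpha)$ and $\delta_{A^\top}(\beta)$ are at most $n^{-9}$. Moreover,
$$mn(1-\alpha)(1-\beta)=(m-r-s)_+(n-r-s)_+\ge(m-r)(n-r)-(m+n-2r)s .$$
Thus $p\ge\alpha+\beta-\alpha\beta$, and Theorem 2.3.1 applies. □

Without general position, reconstruction up to finite choice still implies exact reconstruction at a constant multiple of the density.

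**Corollary 2.3.3.** *Let $m=n$ and $p=18p_0\le1$. There is a decoder with error $O(1/n)$ at every rank $r$ matrix $A$ with the following property: at density $p_0$, with probability at least $1/2$, the matrix $A$ is an isolated point of its set of completions of rank at most $r$.*

*Proof.* Write $A=UV^\top$. If the rows observed in column $j$ have rank less than $r$, then the $j$-th row of $V$ can move along a line without changing the sample, so $A$ is not isolated. Hence $(1-\delta_A(p_0))^n\ge1/2$, which gives $\delta_A(p_0)\le1/n$. Taking the union of nine independent sets of rows shows that $\delta_A(9p_0)\le n^{-9}$. The same holds for $A^\top$. Apply Theorem 2.3.1 with $\alpha=\beta=9p_0$. □

For other varieties, one only has to supply a design. For tensors we use a random version of the cross design of Zhang [19].

**Corollary 2.3.4.** *Fix $d\ge3$, and let $r/\log n\to\infty$. Consider the variety of tensors in $(K^n)^{\otimes d}$ whose $d$ flattenings of size $n\times n^{d-1}$ have rank at most $r$. It has dimension $D=dr(n-r)+r^d$. From an expected number of $(1+o(1))D$ independent entries, one decoder reconstructs, with error $O(1/n)$, every tensor whose flattenings have rank $r$ and are in general position.*

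*Proof.* Let $\tau=(3d+2)\log n$ and $s=\sqrt{2r\tau}+2\tau=o(r)$. In each direction $a\in[d]$, choose each column of the flattening with probability $\min\{1,(r+s)/n^{d-1}\}$. Also choose a set $I_a\subseteq[n]$ with inclusion probability $\min\{1,(r+s)/n\}$. Let $\Gamma$ consist of all chosen columns and the box $I_1\times\dots\times I_d$. It is associated, has equal marginals, and has expected size at most $dn(r+s)+(r+s)^d=(1+o(1))D$.

By (6), except with probability $2de^{-\tau}$, each direction has at least $r$ chosen columns and $\#I_a\ge r$. The bordered minors then express every column in direction $a$ as a linear function of its entries in $I_a$, with observed coefficients. Tangent vectors vanishing on $\Gamma$ satisfy the same relations. Extending from the box in one direction after another shows that $\Gamma$ identifies the tensor. Apply Theorem 2.2.1 with $\eta=1/n$. □

### 2.4 Matrices of Small Rank

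Corollary 2.3.2 is not sharp when $r=O(\log n)$. In this range we count competing matrices directly.

**Notations 2.4.1.** *Fix $\kappa\ge1$ and $\varepsilon\in(0,1)$, and assume $n\le m^\kappa$. Put $\ell=\log n$, let $\lambda>r$ solve $g(\lambda)=\ell$, and set*
$$M=\max\{r(m+n-r),\,n\lambda\}.$$
*In this section and the next, $o(\cdot)$ refers to $n\to\infty$ and is uniform in everything except $\kappa$ and $\varepsilon$.*

By (5) and (6), $\ell\le\lambda\le r+\sqrt{2r\ell}+2\ell$.

**Theorem 2.4.2.** *Let $r\le\ell^2$ and $pmn\ge(1+\varepsilon)M$. Let $A$ be a rank $r$ matrix in general position. With probability $1-o(1)$, no other rank $r$ matrix in general position agrees with $A$ on $\Omega$.*

We regard masks as bipartite graphs on the rows and columns. For a rank $r$ matrix $B$ in general position, its *agreement graph* is $Z=\{(i,j)\,;\,B_{ij}=A_{ij}\}$. Let $n_v=n$ if the vertex $v$ is a row, and $n_v=m$ if it is a column. Put
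$$\theta_v=\frac{\max\{1,\deg_Z v\}}{n_v},\qquad h(Z)=\sum_v\log(1/\theta_v),\qquad h_0=n\ell^{-5}.$$
Lemma 2.4.3 below shows that for $h\ge h_0$, at most $\exp((1+o(1))rh)$ agreement graphs have $h(Z)\le h$. The second half of the proof is an expansion argument of the kind used for rigidity by Lew, Nevo, Peled and Raz [14].

*Proof.* We must exclude $\Omega\subseteq Z$ for all $B\ne A$.

(i) *Competitors with $h(Z)\ge h_0$.* Call $v$ poor if $\deg_\Omega v<(1-\varepsilon/4)pn_v$. Since $pn_v\ge\ell$, this has probability at most $n^{-\varepsilon^2/32}$. Put $\gamma=\varepsilon^2/64$. The event $\mathcal E$ that at most $n^{1-\gamma}$ vertices are poor has probability $1-o(1)$.

Fix $Z$, and split $h(Z)=h_1+h_2$ into the contributions of rows and of columns. Given the row degrees of $\Omega$, the row neighborhoods are independent and uniform. So $\Omega\subseteq Z$ has conditional probability at most $\prod_i\theta_i^{\deg_\Omega i}$. Since $\log(1/\theta_v)\le\ell$, we get
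$$\Pr(\Omega\subseteq Z,\ \mathcal E)\le\exp\big(-(1-\varepsilon/4)\,pn\,(h_1-n^{1-\gamma}\ell)\big).$$
Conditioning on column degrees gives the same bound with $pm$ and $h_2$ in place of $pn$ and $h_1$.

Take the geometric mean of the two bounds with weights $m/(m+n)$ and $n/(m+n)$. Since $pmn/(m+n)\ge(1+\varepsilon-o(1))r$, for large $n$ we obtain
$$\Pr(\Omega\subseteq Z,\ \mathcal E)\le\exp\Big(-(1-\varepsilon/4)\frac{pmn}{m+n}\big(h(Z)-2n^{1-\gamma}\ell\big)\Big)\le e^{-(1+\varepsilon/3)\,r\,h(Z)} .$$
By Lemma 2.4.3, the sum over all $Z$ with $h(Z)\ge h_0$ is at most
$$\sum_{t=0}^\infty\exp\big((1+o(1))\,r(h_0+t+1)-(1+\varepsilon/3)\,r(h_0+t)\big)=o(1).$$

(ii) *Competitors with $h(Z)<h_0$.* Each column $j$ satisfies $1-(\deg_Zj)/m\le\log(1/\theta_j)$. So $Z$ misses at most a fraction $\ell^{-5}$ of all positions.

Choose uniformly random sets $I_0$ of $r$ rows and $J_0$ of $r$ columns. By Markov's inequality, each of the following fails with probability at most $1/\ell$:

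- $I_0\times J_0\subseteq Z$;
- all but $m\ell^{-2}$ rows are adjacent in $Z$ to all of $J_0$;
- all but $n\ell^{-2}$ columns are adjacent in $Z$ to all of $I_0$.

Fix a choice for which all three hold. Write $A_{ij}=u_i^\top v_j$ and $B_{ij}=u_i'^\top v_j'$ with vectors in $K^r$, normalized so that $u_i'=u_i$ for $i\in I_0$. Then $v_j'=v_j$ for every column adjacent to all of $I_0$, including those in $J_0$. Hence $u_i'=u_i$ for every row adjacent to all of $J_0$. The sets $P=\{i\,;\,u_i'\ne u_i\}$ and $Q=\{j\,;\,v_j'\ne v_j\}$ thus satisfy $\#P\le m\ell^{-2}$ and $\#Q\le n\ell^{-2}$. They are not both empty, as $B\ne A$.

Suppose that $\Omega\subseteq Z$. Any $r$ of the $v_j$ are independent, so each row in $P$ has fewer than $r$ neighbors in $\Omega$ outside $Q$. Likewise, each column in $Q$ has fewer than $r$ neighbors outside $P$.

For fixed $P,Q$, these events involve disjoint sets of entries. Each concerns a binomial variable of mean at least $(1-\ell^{-2})pm\ge(1+\varepsilon/2)\lambda$. By convexity, $g((1+\varepsilon/2)\lambda)\ge(1+\varepsilon/2)\ell$, so each has probability at most $n^{-1-\varepsilon/2}$. The union bound over $(P,Q)$ is therefore at most
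$$(1+n^{-1-\varepsilon/2})^{m+n}-1=o(1).\qquad\square$$

For the count we use the theorem of Rónyai, Babai and Ganapathy [17, Theorem 1.1]: over any field, $t$ polynomials of degree at most $d$ in $\nu$ variables have at most $\binom{td+\nu}{\nu}$ zero patterns. It has been applied to low-rank matrices by Alon et al. [1] and Yan et al. [18], among others. To obtain the leading constant $1$, we first eliminate most of the variables.

**Lemma 2.4.3.** *Let $r\le\ell^2$ and $h\ge h_0$. At most $\exp((1+o(1))rh)$ agreement graphs satisfy $h(Z)\le h$.*

*Proof.* Put $\sigma=\ell^{-9}$, so that $\sigma n\ell=o(h)$. We attach a triple $(F,I,J)$ to each such graph $Z$.

Let $F$ be the set of vertices of degree less than $\ell^{30}$. Each contributes at least $\log m-30\log\ell$ to $h(Z)$. Hence $\#F\le2h/\log m$, and $\#F\cdot\log\ell=o(h)$.

Choose uniformly random sets $I$ of $\lceil\sigma m\rceil$ rows and $J$ of $\lceil\sigma n\rceil$ columns. For $v\notin F$, the number of neighbors of $v$ in $I\cup J$ is hypergeometric with mean at least $\ell^{21}$. It is below $1-\sigma$ times its mean with probability at most $e^{-\ell^3/2}$. Fix $I,J$ for which this happens for no $v\notin F$.

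There are at most $\sigma^{-t}(1+\sigma)^{m+n}$ vertex sets of size at most $t$. So there are $e^{o(h)}$ possible triples. It suffices to count the graphs attached to one triple.

Put $W=F\cup I\cup J$. A *selector* assigns an $r$-subset of $J$ to each row outside $W$, and an $r$-subset of $I$ to each column outside $W$. It *fits* $Z$ if every vertex outside $W$ is adjacent to all of its subset. For $v\notin W$, the choice of $I,J$ and the bound $r\le\sigma\ell^{21}$ show that a fraction at least $((1-2\sigma)\theta_v)^r$ of the subsets qualify. The fraction of selectors which fit $Z$ is thus at least
$$(1-2\sigma)^{2nr}\prod_{v\notin F}\theta_v^{\,r}\ \ge\ \exp\big(-rh+r\,\#F\log m-o(rh)\big). \tag{7}$$

Conversely, fix a selector. Suppose that it fits the agreement graph of $B$, and write $B_{ij}=u_i'^\top v_j'$. Treat the coordinates of the vectors indexed by $W$ as $\nu=r\,\#W$ variables. For a row $i\notin W$, the vector $u_i'$ solves the $r$ equations $u_i'^\top v_j'=A_{ij}$ given by its subset. This system is invertible because $B$ is in general position. The same applies to columns outside $W$.

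By Cramer's rule, the vector of each vertex $v$ equals $P_v/D_v$, where $D_v\ne0$ at the point in question. Here $D_v$ and the coordinates of $P_v$ are polynomials of degree at most $r$, depending only on $A$ and the selector. For $v\in W$ we take $D_v=1$. The agreement graph is therefore a zero pattern of the $mn$ polynomials
$$P_i^\top P_j-A_{ij}D_iD_j,$$
which have degree at most $2r$. Since $\sigma n\le\#W\le\#F+3\sigma n$, the number of graphs which one selector fits is at most
$$\binom{2rmn+\nu}{\nu}\le(9m/\sigma)^{r\,\#W}\le\exp\big(r\,\#F\log m+o(rh)\big). \tag{8}$$
By double counting, the number of graphs is at most the quotient of (8) by (7), which is $\exp(rh+o(rh))$. □

### 2.5 The Sampling Threshold

The two ranges of the rank combine to a sharp threshold.

**Theorem 2.5.1.** *Keep Notations 2.4.1, and let $1\le r<m$ be arbitrary.*

(i) *If $pmn\ge(1+\varepsilon)M$, there is a decoder with error $o(1)$ at every rank $r$ matrix in general position.*

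(ii) *If $pmn\le(1-\varepsilon)M$, there is a rank $r$ matrix over $K$ in general position at which every decoder has error $1-o(1)$.*

*Proof.* (i) If $r>\ell^2$, then $s=o(r)$ in Corollary 2.3.2, and the claim follows. If $r\le\ell^2$, use Theorem 2.4.2 and the decoder which returns the completion in general position whenever there is exactly one.

(ii) Let $A=UV^\top$, where the entries of $U$ and $V$ are algebraically independent over $k$. Then $A$ is in general position, and $k(A)$ has transcendence degree $r(m+n-r)$.

If $\#S<r(m+n-r)$, then $k(A)$ is not algebraic over $k(A_S)$. The same holds if $S$ has fewer than $r$ entries in some column, because that column has transcendence degree $r$ over the field generated by $U$ and the other columns. In both cases the $S$-fiber contains infinitely many conjugates of $A$. They all have the same weight $w_S(A)$, which must therefore be zero. We show that one of the two cases holds for $\Omega$ with probability $1-o(1)$.

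If $M=r(m+n-r)$ or $r>\ell^2$, then $M=(1+o(1))\,r(m+n-r)$. Chebyshev's inequality gives $\#\Omega<r(m+n-r)$ with probability $1-o(1)$.

Otherwise $r\le\ell^2$ and $pm\le(1-\varepsilon)\lambda$. By monotonicity, we may increase $p$ so that $\mu=pm=\max\{r,(1-\varepsilon)\lambda\}$. Then $\mu=O(\ell^2)$, and $g(\mu)\le(1-\varepsilon)\ell$ by convexity. By Stirling's formula, a column has exactly $r-1$ observed entries with probability
$$(1+o(1))\frac{e^{-\mu}\mu^{r-1}}{(r-1)!}=n^{o(1)}e^{-g(\mu)}\ge n^{-1+\varepsilon-o(1)} .$$
The $n$ columns are independent, so such a column exists with probability $1-o(1)$. □

### 2.6 Failure of Rank Minimization

One might hope that the decoder of Theorem 2.5.1 could simply return a completion of least rank. The next theorem rules this out.

**Theorem 2.6.1.** *Fix $\rho,p,\varepsilon\in(0,1)$. For large $n$, there is a matrix $A\in\mathbb Q^{n\times n}$ of rank $r=\lfloor\rho n\rfloor$ in general position such that, with probability $1-o(1)$, some matrix of rank at most $\varepsilon n$ agrees with $A$ on $\Omega$.*

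*Proof.* We construct $A$ as a sparse matrix plus a matrix of small rank. We then complete the sparse part by a clique cover, the standard upper bound for minrank (see [1]).

Let $R=r+\lceil\varepsilon n/4\rceil$. Form a support pattern for an $(n\times R)$-matrix by letting each row pick $t$ columns independently and uniformly. The probability that, for some $s\le r$, some $s$ rows have all their picks in $s$ columns is at most
$$\sum_{s=1}^r\binom ns\binom Rs\Big(\frac sR\Big)^{ts}\le\sum_{s=1}^r\Big[e^2\,\frac nR\Big(\frac rR\Big)^{t-2}\Big]^s\le\frac14$$
for a sufficiently large constant $t=t(\varepsilon)$.

For two independent patterns, the expected number of pairs of rows, one from each, with intersecting supports is at most $n^2t^2/R$. So there are two patterns which satisfy Hall's condition on all sets of at most $r$ rows and have at most $Cn$ such pairs, where $C=16t^2/\varepsilon$. Fill them with sufficiently general rational numbers. This gives $U,V\in\mathbb Q^{n\times R}$, in each of which any $r$ rows are independent, such that $E=UV^\top$ has at most $Cn$ non-zero entries.

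For $r$-sets $I,J$, there is an idempotent $\Pi\in\mathbb Q^{R\times R}$ of rank $r$ with $\det(U_I\Pi V_J^\top)\ne0$. Indeed, choose its image complementary to $\ker U_I$, and its kernel complementary to both this image and the image of $V_J^\top$. The idempotents of rank $r$ form one conjugacy class, so each of these determinants is a non-zero rational function on $\mathrm{GL}_R$. Hence one $\Pi$ works for all $I,J$. The matrix $A=U\Pi V^\top$ has rank $r$ and is in general position, and
$$\operatorname{rk}(A-E)\le R-r\le\varepsilon n/4+1 .$$

Let $b=\lceil8C/\varepsilon\rceil$. At most $\varepsilon n/4$ rows and columns of $E$ have more than $b$ non-zero entries. The part $E_0$ of $E$ lying in them has rank at most $\varepsilon n/4$. By Kőnig's edge coloring theorem, the support of $E-E_0$ splits into $b$ matchings.

Call two positions $(i,j),(i',j')$ of one matching compatible if neither $(i,j')$ nor $(i',j)$ lies in $\Omega$. Within a matching, pairs are compatible independently with probability $(1-p)^2$. A binomial random graph on $n$ vertices with constant edge probability less than $1$ has chromatic number $O(n/\log n)$ with high probability [8]. So each matching splits into $O(n/\log n)$ classes of pairwise compatible positions.

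For a class $\{(i_a,j_a)\}_a$, take the rank one matrix with entry $E_{i_aj_a}$ at $(i_a,j_{a'})$ for all $a,a'$, and zero elsewhere. On $\Omega$, it agrees with the part of $E$ supported on the class. Adding all these matrices to $A-E+E_0$ gives a matrix which agrees with $A$ on $\Omega$ and has rank at most $\varepsilon n/2+o(n)$. □

**Example 2.6.2.** *Take $\rho=0.01$, $p=0.99$ and $\varepsilon=0.001$. With $99\%$ of its entries observed, $A$ typically has a completion of at most about a tenth of its rank. Since $2\rho-\rho^2<0.02$, the decoder of Corollary 2.3.2 reconstructs the same matrix from $2\%$ of its entries, as it does every other matrix of that rank in general position.*

## 3. Conclusion

For exact reconstruction on a variety, independent sampling needs no higher density than an associated design whose failure probability is a sufficiently small inverse polynomial. For low-rank matrices, the genericity assumption of [13] can be replaced by the non-vanishing of the $(r\times r)$-minors. The sampling threshold is then set by two elementary obstructions, the number of degrees of freedom and the minimum degree of the mask.

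Two questions remain open:

- **Explicit decoders.** For $r\le\log^2n$, the decoder returns the unique completion in general position. We do not know whether this rule attains the threshold in all ranks.
- **Efficient decoders.** We do not know whether the threshold can be attained in polynomial time.
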